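# Morphing of rigid formations: a complete classification in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed motion parameters allow a distance-based controller to translate, rotate and scale a rigid formation, and it has been suggested that they also allow a change of shape. We determine exactly which changes of shape are possible in the plane, if the formation must stay locally exponentially stable even when the maneuver is paused. For every graph that is generically rigid in the plane, we prove that its infinitesimally rigid configurations form exactly $2^k$ connected components, distinguished by the signs of $k$ explicit determinants. The number $k$ and the signs are computable in polynomial time. Two collision-free, infinitesimally rigid shapes can be morphed into each other if and only if their signs agree. This holds for all pairs if and only if the rigidity matroid is connected. The same classification holds in 3D when one agent is a neighbor of all the others.

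## I. INTRODUCTION

A team of robots that carries a load or surveys an area often has to change its shape during the mission. Distance-based control is attractive for such teams because every agent can work in its own frame of coordinates. The prescribed shape is then locally exponentially stable provided that it is infinitesimally rigid [3]. Garcia de Marina, Jayawardhana and Cao added distributed parameters to this controller in order to translate and rotate the formation [2] and to scale it [1]. They also remark in [1] that the law permits a change between two different shapes, but their analysis covers only scalings.

The general case meets a difficulty that scaling does not. A scaling preserves infinitesimal rigidity, whereas a change of shape may be forced through a singular configuration, whichever detour is taken. The same difficulty limits every rigidity maintenance scheme [4] on a fixed graph. In this paper we obtain the following results.

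i) For every graph that is rigid in the plane, minimally or not, we find all the connected components of the set of infinitesimally rigid configurations. They are given by $k$ signs, and all $2^k$ combinations occur (Theorem 4.4).

ii) We prove the same for rigid 3D formations with a *hub*, i.e. an agent adjacent to all the others (Theorem 4.6).

iii) In both cases, equality of the signs is necessary and sufficient for the law of [1] to morph one collision-free shape into another with local exponential stability at any bounded pace, pauses included (Theorem 4.7).

The singular configurations have been studied algebraically since White and Whiteley [5], who introduced their defining polynomial and showed that rigid subgraphs contribute factors to it. A recent approach through slopes is given in [6]. A factorization does not settle our question, since a region where all factors have fixed signs could be empty or disconnected. For graphs built by attaching each agent to two earlier ones, the signs are the signed areas familiar in formation control [7]. The closest result that we know of is that a generic 3-RPR parallel manipulator has two singularity-free regions [8], [9]. It concerns one graph, the triangular prism, with the shapes of both triangles fixed. To our knowledge no classification for general graphs has been given.

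The strategy builds on the link, used in [1], between scaling and bearing rigidity. We split the formation into rigid clusters and let each one scale and rotate with its shape frozen. The resulting configurations form a complex vector space. In that space we show that every nonsingular region touches the set where a cluster has been scaled down to a point, and that all these contacts are joined by one smooth piece of the singular set.

Section II fixes the notation and the results that we quote. Section III presents the control law and constructs the signs. The classification and the stability are proved in Section IV, and Section V gives examples.

## II. PRELIMINARIES

We identify $\mathbb R^2$ with $\mathbb C$ and denote the imaginary unit by $\iota$. Dimensions are real unless marked otherwise. A semialgebraic set is *thin* if it has codimension at least two. Proper complex algebraic subsets are thin, and a connected open set stays connected when a thin set is removed. We also use the following principle.

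**(F)** Let $\pi:T\to Q$ be continuous, open and onto, with $Q$ connected. If the fibers over a dense subset of $Q$ are connected, then $T$ is connected.

Indeed, if $T$ were split into two nonempty open sets, their images would overlap in a nonempty open set, and every fiber over it would be disconnected.

### A. Graphs and rigidity theory

Let $\mathbb G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $n\ge m+1$ agents with positions $p_i\in\mathbb R^m$, $m\in\{2,3\}$. Write $z_{ij}=p_i-p_j$ and $\hat z_{ij}=z_{ij}/\|z_{ij}\|$. A *flex* is a vector $u$ with $z_{ij}^T(u_i-u_j)=0$ on every edge, and the matrix of these equations is the *rigidity matrix*. The configuration $p$ is *infinitesimally rigid*, or *nonsingular*, if this matrix has rank $mn-m(m+1)/2$.

Now let $m=2$. For a nonempty edge set $F$ covering $n_F$ agents, let $X_F=\mathbb C^{n_F}/\mathbb C\mathbf 1$ be the space of its configurations up to translation. Let $\mathcal R(F)\subset X_F$ be the open set of those with rank $2n_F-3$. We call $F$ *rigid* if $\mathcal R(F)\neq\emptyset$. Two nonsingular frameworks that share two agents at distinct positions have a nonsingular union.

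Multiplication by $\iota$ turns flexes into *parallel redrawings*, i.e. vectors $u$ with $\operatorname{Im}\big(\overline{z_{ij}}(u_i-u_j)\big)=0$ on $F$. Hence $p\in\mathcal R(F)$ if and only if $p\ne0$ and its only parallel redrawings in $X_F$ are its real multiples.

By Laman's theorem [11], $F$ is independent in the generic *rigidity matroid* if and only if $|F'|\le2n_{F'}-3$ for all nonempty $F'\subseteq F$. A *circuit* $C$ is a minimal dependent set. It has $2n_C-2$ edges and is rigid after the deletion of any one edge. An edge set is *M-connected* if any two of its edges lie in a circuit contained in it, which includes the case of a single edge. The maximal M-connected sets are the *M-components*. They partition $\mathcal E$, and the rank of a union of M-components is the sum of their ranks.

**Theorem 2.1** (Berg and Jordán [12]). *Every circuit other than $K_4$ arises from smaller circuits in one of two ways:*

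- *a 1-extension, which deletes an edge of a circuit and joins a new vertex to its two ends and to a third vertex;*
- *a 2-sum, which takes two circuits having only one edge and its ends in common, and deletes that edge from their union.*

### B. Generic vectors

**Theorem 2.2** (Rado [14], see also [15]). *Let $W_\alpha$, $\alpha\in Z$, be finitely many subspaces of a complex vector space. The largest dimension spanned by vectors $v_\alpha\in W_\alpha$ is*
$$\min_{Z'\subseteq Z}\Big(\dim_{\mathbb C}\sum_{\alpha\in Z'}W_\alpha+|Z\setminus Z'|\Big).$$

**Theorem 2.3** ([15], [16, Thm. 1.3.1]). *Let $v_\alpha\in\mathbb C^g$, $\alpha\in Z$, satisfy $|Z'|\le2\dim_{\mathbb C}\operatorname{span}\{v_\alpha\}_{\alpha\in Z'}-1$ for all nonempty $Z'\subseteq Z$. Then, for all complex linear functionals $\phi$ outside a proper real algebraic set, the vectors $v_\alpha/\phi(v_\alpha)$ are linearly independent over $\mathbb R$.*

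In [16] this is phrased as a formula for the generic rank of $\phi\mapsto(\log|\phi(v_\alpha)|)_\alpha$, which is the real rank of those vectors.

## III. MORPHING OF RIGID FORMATIONS

Let $\gamma:[0,1]\to\mathbb R^{mn}$ be a $C^1$ path of configurations in which no two agents coincide, and let $d_{ij}(s)=\|\gamma_i(s)-\gamma_j(s)\|$. Suppose that continuous parameters $\mu_{ij}(s)$ satisfy
$$\sum_{j\in\mathcal N_i}\mu_{ij}(s)\,\hat z_{ij}(\gamma(s))=\gamma_i'(s),\tag{1}$$
where $\mathcal N_i$ is the set of neighbors of $i$. We call $(\gamma,\mu)$ a *morph* from $\gamma(0)$ to $\gamma(1)$.

The agents share a $C^1$ schedule $s(t)\in[0,1]$, just as they share the scaling signal in [1]. The control law of that paper then reads
$$\dot p_i=-c\sum_{j\in\mathcal N_i}\big(\|z_{ij}\|-d_{ij}(s)\big)\hat z_{ij}+\dot s\sum_{j\in\mathcal N_i}\mu_{ij}(s)\,\hat z_{ij}.\tag{2}$$
It needs no common frame of coordinates, and every fixed rotation and translation of $\gamma(s(t))$ is a solution. Let $\delta(t)$ be the distance from $p(t)$ to the set of rotated and translated copies of $\gamma(s(t))$.

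**Definition 3.1.** A morph is *stable* if for every $\nu\ge0$ there are $c,\rho,K,\eta>0$ such that, for every schedule with $|\dot s|\le\nu$, the solutions of (2) with $\delta(0)\le\rho$ satisfy $\delta(t)\le Ke^{-\eta t}\delta(0)$.

Constant schedules are included, so a stable morph can be halted at any point. In the rest of this section $m=2$ and $\mathbb G$ is rigid.

### A. Design of the clusters

Start with the M-components as *clusters*. They are rigid, see Proposition 4.1. While more than one cluster remains, choose an inclusion-minimal family of at least two clusters whose union is rigid, and replace the family by its union. We call this step a *merge*, and denote the number of merges by $k$.

Consider one merge $F=F_1\cup\dots\cup F_b$, and write $n_\alpha$ and $X_\alpha$ for $n_{F_\alpha}$ and $X_{F_\alpha}$. Choose a spanning tree $T_\alpha$ of each $F_\alpha$. For a nonempty $S\subseteq\{1,\dots,b\}$, suppose that $F_S=\bigcup_{\alpha\in S}F_\alpha$ has $n_S$ vertices and $\kappa_S$ connected components. The union of the corresponding trees has
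$$g_S=\sum_{\alpha\in S}(n_\alpha-1)-n_S+\kappa_S$$
independent cycles. Clusters are unions of M-components, so $\sum_{\alpha\in S}(2n_\alpha-3)=\operatorname{rank}F_S\le2n_S-3\kappa_S$. Therefore
$$2g_S\le|S|-1,\quad\text{with equality if and only if }F_S\text{ is rigid}.\tag{3}$$
Writing $g$ for the value of $g_S$ on the whole family, and using its minimality, we get
$$b=2g+1,\qquad g\ge1,\qquad 2g_S\le|S|-2\quad\text{for }2\le|S|<b.\tag{4}$$

### B. Design of the signs

Fix a basis of $g$ oriented cycles of $\bigcup_\alpha T_\alpha$. For $q_\alpha\in X_\alpha$ define the *closure vector* $v_\alpha(q_\alpha)\in\mathbb C^g$ as follows. Its $l$-th entry is the sum of the oriented relative positions along those edges of the $l$-th cycle that belong to $T_\alpha$. The clusters fit together exactly when every cycle closes, so
$$X_F=\Big\{q\in\prod_\alpha X_\alpha:\ \sum_\alpha v_\alpha(q_\alpha)=0\Big\}.\tag{5}$$
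Regarding the closure vectors as elements of $\mathbb R^{2g}$, define on $X_F$
$$h(q)=\det\big[\,v_1(q_1)\ \cdots\ v_{2g}(q_{2g})\,\big].\tag{6}$$
By (5), omitting any other vector instead of $v_b$ changes at most the sign. Multiplying $q$ by $a\in\mathbb C$ multiplies $h$ by $|a|^{2g}$. For $g=1$, $h$ is twice a signed area.

**Lemma 3.2.** *A configuration $q\in X_F$ lies in $\mathcal R(F)$ if and only if $q_\alpha\in\mathcal R(F_\alpha)$ for all $\alpha$ and $h(q)\ne0$.*

*Proof.* Since $\sum(2n_\alpha-3)=2n_F-3$, full rank for $F$ forces full rank for each $F_\alpha$. When the latter holds, the parallel redrawings of $q$ are the tuples $(w_\alpha q_\alpha)$ with real $w_\alpha$ and $\sum w_\alpha v_\alpha(q_\alpha)=0$. They form a line exactly when the closure vectors have real rank $2g$, i.e. when $h(q)\neq0$. ∎

Let $h_1,\dots,h_k$ be the determinants (6) of the successive merges, and $g_1,\dots,g_k$ their numbers of cycles. None of the $h_j$ vanishes on $\mathcal R(\mathcal E)$, so the *signature*
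$$\sigma(p)=\big(\operatorname{sign}h_1(p),\dots,\operatorname{sign}h_k(p)\big)$$
is constant on each connected component of $\mathcal R(\mathcal E)$.

**Remark 3.3.** The signature of a rational configuration is computable off-line in polynomial time. M-components and maximal rigid subgraphs can be found in polynomial time [17]. The maximal rigid subgraphs of a union of clusters are unions of clusters, so one can test whether a family contains two or more clusters with rigid union. Discarding clusters while this test succeeds produces a merge. Finally, there are at most $2n-3$ M-components and each merge removes $2g_j$ clusters, so $k\le\sum g_j\le n-2$.

## IV. CONNECTIVITY AND STABILITY ANALYSIS

Before the main result we need to treat the M-components and a single merge.

### A. M-connected graphs

**Proposition 4.1.** *If $F$ is M-connected, then $X_F\setminus\mathcal R(F)$ is thin.*

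*Proof.* A single edge is singular only when its ends coincide. We next treat circuits $C$, by induction using Theorem 2.1. The graph $K_4$ is singular only when all four agents are collinear, which is a thin condition.

Suppose that $C$ arises from a circuit $C'$ by deleting the edge $12$ and joining a new agent $0$ to $1,2,3$. Let $p'$ be the configuration of $C'$. Outside a thin set, $p'\in\mathcal R(C')$, the points $p_1,p_2,p_3$ are distinct, and $p_0,\dots,p_3$ are not all collinear. A flex of $C$ is then trivial as soon as it is trivial on $C'-12$. So $C$ can be singular only if $p'\notin\mathcal R(C'-12)$, which confines $p'$ to a proper algebraic set.

For such a $p'$, the graph $C'-12$ has one flex $u$ up to scale and trivial motions, and $u$ stretches $12$. Normalize $p_1=u_1=(0,0)$ and $p_2=u_2=(1,0)$, and write $p_3=(x_3,y_3)$, $u_3=(\xi,\eta)$ and $p_0=(x,y)$. If $y\ne0$, the edges $01$ and $02$ force $u_0=(1-x,\ x(x-1)/y)$. The edge $03$ then requires
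$$y_3(x-x^2)+(x_3-\xi)xy-\eta y^2+\big(x_3(\xi-1)+\eta y_3\big)y=0 .$$
If this held identically we would have $y_3=0$, $\xi=x_3$ and $x_3\in\{0,1\}$, so $p_3\in\{p_1,p_2\}$. Hence $p_0$ is confined to a curve, and the singular set is thin.

Suppose that $C$ is the 2-sum of $C_1$ and $C_2$ along $12$. Outside a thin set, $p_1\ne p_2$ and both $C_1$ and $C_2$ are nonsingular. If $C_1-12$ or $C_2-12$ is also nonsingular, then the row of $12$ is spanned by the rows of $C$, so $C$ is nonsingular. For fixed $p_1\ne p_2$, the singularity of each $C_i-12$ is a proper algebraic condition, by invariance under similarities. The two conditions involve disjoint sets of agents, so together they are thin.

A general M-connected $F$ is the union of its circuits through one fixed edge. Outside a thin set, all these circuits are nonsingular and that edge has nonzero length. Then $F$ is nonsingular. ∎

### B. Clusters with frozen shapes

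Fix vectors $v_1,\dots,v_b\in\mathbb C^g$ with $b=2g+1\ge 3$. Scaling and rotating the cluster $\alpha$ multiplies its closure vector by a complex number $\lambda_\alpha$. We therefore define
$$L=\Big\{\lambda\in\mathbb C^b:\sum_\alpha\lambda_\alpha v_\alpha=0\Big\},\qquad L_\alpha=\{\lambda\in L:\lambda_\alpha=0\}.$$
For $\lambda\in L$, let $M(\lambda)$ be the real $2g\times b$ matrix with columns $\lambda_\alpha v_\alpha$, and let $f(\lambda)$ be the determinant of its first $2g$ columns. The function $f$ vanishes on every $L_\alpha$. A *regular zero* is a point of $L$ with $f=0$ and $df\ne0$. Off the $L_\alpha$, the zeros of $f$ are the critical points of the logarithmic map studied in [18].

We use two conditions.

**(P)** $\ 2\dim_{\mathbb C}\operatorname{span}\{v_\alpha\}_{\alpha\in Z}\ge|Z|+1$ whenever $1\le|Z|\le b-2$.

**(D)** For every $\alpha$, the set $\{\lambda\in L_\alpha:\operatorname{rank}M(\lambda)<2g-1\}$ is thin in $L_\alpha$.

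Under (P), any $b-2$ of the vectors span $\mathbb C^g$. Hence $L$, $L_\alpha$ and $L_\alpha\cap L_\beta$, for $\alpha\neq\beta$, have complex dimensions $g+1$, $g$ and $g-1$.

**Proposition 4.2.** *Under (P), $f$ takes both signs on $L$. Under (P) and (D), the sets $\{f>0\}$ and $\{f<0\}$ are connected, and the regular zeros in $L_\alpha$ are dense in $L_\alpha$ for every $\alpha$.*

*Proof.* Let $D_\alpha$ be the set of regular zeros in $L_\alpha$.

*Step 1: the derivative.* Let $M(\lambda)$ have rank $2g-1$. Its columns span a hyperplane $\{\operatorname{Im}\phi=0\}$, where the complex functional $\phi$ is unique up to a real factor. Put $\psi_\alpha=\phi(v_\alpha)$, and let $\mathbf 1$ and $w$ span $\ker M(\lambda)$. Then
$$df(\dot\lambda)=a\operatorname{Im}\sum_\alpha w_\alpha\psi_\alpha\dot\lambda_\alpha\quad(\dot\lambda\in L),\qquad a\in\mathbb R\setminus\{0\}.\tag{7}$$
To see this, note that adding a multiple of $\mathbf 1$ to $w$ does not change the sum, so we may take $w_b=0$. The square matrix defining $f$ has corank one, with right kernel $w$ and left kernel $\operatorname{Im}\phi$. Jacobi's formula gives (7).

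If $\lambda_\alpha=0$, we can take for $w$ the $\alpha$-th unit vector. Since $\dot\lambda_\alpha$ ranges over $\mathbb C$, such a $\lambda$ lies in $D_\alpha$ if and only if $\psi_\alpha\ne0$.

*Step 2: a connected set of regular zeros meets every $D_\alpha$.* By (P) and Theorem 2.3, choose $\phi$ such that all $\psi_\alpha=\phi(v_\alpha)$ are nonzero and any $2g-1$ of the vectors $\tilde v_\alpha=v_\alpha/\psi_\alpha$ are independent over $\mathbb R$. All these vectors lie in $\{\operatorname{Im}\phi=0\}$. Hence
$$\Pi=\Big\{t\in\mathbb R^b:\sum t_\alpha\tilde v_\alpha=0\Big\}$$
is a plane, and each nonzero $t\in\Pi$ has at most one zero entry. The set
$$\Gamma=\{(t_\alpha/\psi_\alpha)_\alpha:\ t\in\Pi\setminus\{0\}\}\subset L$$
is connected and meets every $L_\alpha$. On it, $M$ has rank $2g-1$.

By Step 1, $\Gamma\cap L_\alpha\subset D_\alpha$. Suppose that $df=0$ at another point of $\Gamma$. As $L$ is a complex space, the sum in (7) vanishes on $L$. Thus $w_\alpha\psi_\alpha=\phi'(v_\alpha)$ for some functional $\phi'$. Then $\phi'(\tilde v_\alpha)=w_\alpha$ is real for all $\alpha$, so $\phi'$ is a real multiple of $\phi$. This makes $w$ a multiple of $\mathbf 1$, a contradiction. So $\Gamma$ consists of regular zeros, and in particular $f$ takes both signs.

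*Step 3: each $D_\alpha$ is connected and dense in $L_\alpha$.* We show that its complement is thin. By (D) and Step 1, it suffices to consider the $\lambda\in L_\alpha$ of rank $2g-1$ for which $Z=\{\beta:\psi_\beta=0\}$ contains $\alpha$.

Fix $Z$, and let $r$ be the complex rank of $\{v_\beta\}_{\beta\in Z}$. As $\phi\ne0$, these vectors do not span $\mathbb C^g$. So $|Z|<b-2$, and (P) gives $|Z|\le2r-1$. Up to a real factor, $\phi$ ranges over a set of dimension at most $2(g-r)-1$.

Given $\phi$, the number $\lambda_\beta\psi_\beta$ is real for $\beta\notin Z$, and $\lambda_\alpha=0$. These conditions define a real vector space of dimension
$$(b-|Z|)+2(|Z|-1)=2g-1+|Z|.$$
If it contains a point of the kind considered, then the map $\lambda\mapsto\sum\lambda_\beta v_\beta$ has rank at least $2g-1$ on it, because its image contains each column of $M$ at that point. Its kernel therefore has dimension at most $|Z|$. The total dimension is at most $2(g-r)-1+|Z|\le2g-2$, whereas $\dim L_\alpha=2g$.

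*Step 4: every component of $\{f>0\}$ has a point of some $D_\alpha$ in its closure.* For distinct $\alpha,\beta<b$, consider the determinant with columns $v_b$, $\iota v_b$ and $\lambda_\gamma v_\gamma$, $\gamma\notin\{\alpha,\beta,b\}$. It is nonzero at the points of $\Gamma$ without zero entries, since $\tilde v_b$ and these $\tilde v_\gamma$ span $\{\operatorname{Im}\phi=0\}$, while $\iota\tilde v_b$ lies outside it. Hence the given component, being open, contains a $\lambda$ at which all these determinants are nonzero.

Since $f(\lambda)\neq0$, we can write
$$\iota\lambda_bv_b=\sum_{\alpha<b}a_\alpha\lambda_\alpha v_\alpha$$
with real $a_\alpha$, not all zero. If $a_\alpha=a_\beta$, then
$$(\iota+a_\alpha)\lambda_bv_b=\sum_{\gamma\notin\{\alpha,\beta,b\}}(a_\gamma-a_\alpha)\lambda_\gamma v_\gamma,$$
contrary to the choice of $\lambda$. So the $a_\alpha$ are distinct. The line
$$\lambda_\alpha(\tau)=(1-\tau a_\alpha)\lambda_\alpha\quad(\alpha<b),\qquad\lambda_b(\tau)=(1+\iota\tau)\lambda_b$$
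lies in $L$, and along it $f=f(\lambda)\prod_{\alpha<b}(1-\tau a_\alpha)$. A root nearest to $\tau=0$ is simple, so it gives the required point of some $D_\alpha$.

*Step 5: conclusion.* Near a regular zero, $\{f>0\}$ is diffeomorphic to a half-ball. So each regular zero lies in the closure of exactly one component of $\{f>0\}$, and this component is locally constant along the regular zeros. By Steps 2 and 3, the set $\Gamma\cup\bigcup_\alpha D_\alpha$ is connected, so it determines a single component. By Step 4 there is no other. The same argument applies to $\{f<0\}$. ∎

### C. Planar formations

**Lemma 4.3.** *For any merge, the vectors $v_\alpha(q_\alpha)$ satisfy (P) for all $q\in\prod X_\alpha$ outside a proper complex algebraic set. They satisfy both (P) and (D) for a dense set of $q$.*

*Proof.* Let $W_\alpha=v_\alpha(X_\alpha)$. A functional on $\mathbb C^g$ is a combination of the basic cycles, i.e. a circulation on $\bigcup T_\alpha$. It annihilates $W_\alpha$ exactly when it vanishes on $T_\alpha$. If $1\le|Z|\le b-2$ and $S$ is the complement of $Z$, then (4) gives
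$$2\dim_{\mathbb C}\sum_{\alpha\in Z}W_\alpha=2(g-g_S)\ge|Z|+1.$$
By Theorem 2.2, each inequality in (P) holds for some $q$, and hence outside a proper complex algebraic set.

For (D), fix $\alpha$. Put $X'=\prod_{\beta\ne\alpha}X_\beta$ and $X^0=\{q\in X':\sum v_\beta(q_\beta)=0\}$, which has codimension $2g$ in $X'$. By (5), $X^0$ is the configuration space of $F$ with all the agents of $F_\alpha$ contracted to one point. Let $N\subset X^0$ be the set where the $2g$ vectors $v_\beta(q_\beta)$ have real rank less than $2g-1$. We claim that $N$ is thin in $X^0$.

Choose a matroid basis $B_\beta$ of each cluster. Their union is independent. After the contraction, $\bigcup_{\beta\ne\alpha}B_\beta$ has $n'=n_F-n_\alpha+1$ vertices and $2n'-2$ edges. It has no loops, because $B_\alpha$ already has $2n_\alpha-3$ edges. So it contains a minimal set $C$ violating Laman's count, which is either a circuit or a pair of parallel edges. In both cases $|C|=2n_C-2$.

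The set $C$ was independent before the contraction, so it passes through the contracted vertex. Thus $C\cup B_\alpha$ is, in the original graph, an independent set with $2(n_C-1+n_\alpha)-3$ edges on $n_C-1+n_\alpha$ vertices, and so it is rigid. It stays rigid when we add every cluster with which it shares an edge. By minimality of the merge, $C$ contains an edge of every $F_\beta$, $\beta\ne\alpha$.

By Proposition 4.1, outside a thin subset of $X^0$ the edges of $C$ have nonzero length and the only parallel redrawings of $C$ are scalings. This is also clear for a parallel pair. At such a point, a real relation $\sum w_\beta v_\beta(q_\beta)=0$ gives the parallel redrawing $(w_\beta q_\beta)$, so all the $w_\beta$ are equal. The claim follows.

The pairs $(q,\lambda)\in X'\times(\mathbb C\setminus\{0\})^{2g}$ with $(\lambda_\beta q_\beta)\in N$ therefore form a set of dimension
$$\dim N+4g\le\dim X'+2g-2.$$
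For $q$ outside a semialgebraic set of smaller dimension than $X'$, the fiber over $q$ has dimension at most $2g-2$. The remaining points of $L_\alpha$ lie in the spaces $L_\alpha\cap L_\beta$, which are thin under (P). Taking all $\alpha$ proves the lemma. ∎

**Theorem 4.4.** *Let $\mathbb G$ be rigid in the plane. For every $\sigma\in\{-1,1\}^k$, the infinitesimally rigid configurations with signature $\sigma$ form a nonempty, connected, open set. Hence there are exactly $2^k$ connected components, and $k$ does not depend on the choice of the merges.*

*Proof.* For a cluster $F$, call a *class* the subset of $\mathcal R(F)$ obtained by prescribing the signs of all the merges inside $F$. Classes are open and invariant under multiplication by nonzero complex numbers. We show by induction that they are nonempty and connected. For an M-component this follows from Proposition 4.1.

Let $F$ arise from a merge. By Lemma 3.2, a class $Y$ of $F$ is given by a class $Y_\alpha$ of each $F_\alpha$ and a sign of $h$, say positive. Let $Q$ be the set of $q\in\prod Y_\alpha$ satisfying (P), where (5) is not imposed. By induction and Lemma 4.3, $Q$ is nonempty, open and connected. The spaces $L(q)$ form a vector bundle over $Q$, and
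$$T=\{(q,\lambda):\ q\in Q,\ \lambda\in L(q),\ f(\lambda)>0\}$$
is an open subset of it. So the projection $T\to Q$ is open. By Proposition 4.2 and Lemma 4.3, it is onto and has connected fibers over a dense set. By (F), $T$ is connected.

On $T$ all the $\lambda_\alpha$ are nonzero. Therefore the map $(q,\lambda)\mapsto(\lambda_\alpha q_\alpha)$ sends $T$ onto the set of points of $Y$ satisfying (P), which is thus nonempty and connected. It is dense in $Y$, because (P) fails on an algebraic subset of $X_F$ that we now know to be proper. So $Y$ is connected. ∎

### D. Spatial formations with a hub

Let $\mathbf e_i$ be the planar configuration with agent $i$ at $1$ and all the others at $0$.

**Lemma 4.5.** *For every agent $i$ of a cluster $F$, the closure of every class of $F$ contains $\mathbf e_i$.*

*Proof.* We use induction again. For an M-component the only class is dense. For a merge, let $I$ index the clusters containing $i$. By (3), two clusters share at most one agent. Since $g\ge1$, there is therefore some $\beta\notin I$. Let $Z$ be the complement of $I\cup\{\beta\}$.

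We claim that the vectors $v_\alpha(\mathbf e_i)$, $\alpha\in I$, together with generic $v_\gamma\in W_\gamma$, $\gamma\in Z$, span $\mathbb C^g$. Let $Z'\subseteq Z$ have complement $S$ in $\{1,\dots,b\}$. Form the union of the trees indexed by $S$, and split the vertex $i$ into one copy per tree containing it. The circulations of this graph are the functionals annihilating all $v_\alpha(\mathbf e_i)$ and all $W_\gamma$, $\gamma\in Z'$. Let $g'$ be the complex dimension of their space. By Theorem 2.2, applied modulo the $v_\alpha(\mathbf e_i)$, it suffices to show that
$$g'\le|Z\setminus Z'|=|S\setminus I|-1.$$
A connected component of the split graph, made of the trees indexed by $S'$, has $g_{S'}-\max(|S'\cap I|-1,0)$ independent cycles. By (3), this is at most $|S'\setminus I|/2$. Hence $g'\le|S\setminus I|/2$. Since $g'$ is an integer and $\beta\in S\setminus I$, the claim follows.

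Let the given class consist of the classes $Y_\alpha$ and a sign of $h$. Define $q^0$ by $q^0_\alpha=\mathbf e_i$ for $\alpha\in I$ and by generic $q^0_\gamma\in Y_\gamma$ otherwise. Let $\lambda^0$ be the indicator vector of $I$. Then $\lambda^0\in L_\beta(q^0)$ and $(\lambda^0_\alpha q^0_\alpha)=\mathbf e_i$. By the claim, $L_\beta(q)$ varies continuously near $q^0$.

By induction and Lemma 4.3, there are $q\in\prod Y_\alpha$ arbitrarily close to $q^0$ that satisfy (P) and (D). By Proposition 4.2, $L_\beta(q)$ then contains regular zeros close to $\lambda^0$, and $f$ takes both signs near them. This gives points of the class arbitrarily close to $\mathbf e_i$. ∎

Let $\mathbb G^+$ consist of $\mathbb G$ and a hub, and place the hub at the origin of $\mathbb R^3$. If the other agents have nonzero heights $\zeta_i$, write their positions as $P_i=\zeta_i(p_i,1)$. The substitution $U_i=\zeta_i(u_i,-p_i^Tu_i)$ identifies the flexes of $(\mathbb G,p)$ with the flexes of $(\mathbb G^+,P)$ that fix the hub. So $P$ is nonsingular if and only if $p$ is, which is Whiteley's coning theorem [19]. Define
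$$H_j(P)=h_j(p)\prod_i\zeta_i^{\,\deg_i h_j},$$
where $\deg_i$ is the degree in the coordinates of $p_i$. This is a polynomial in $P$ that is not divisible by any $\zeta_i$.

**Theorem 4.6.** *Let $\mathbb G$ be rigid in the plane. The infinitesimally rigid configurations of $\mathbb G^+$ in $\mathbb R^3$ form exactly $2^k$ connected components. On each of them every $H_j$ has a constant sign outside a thin set, and these signs determine the component.*

*Proof.* Let $\mathcal K$ be a component. The zeros of $H_j$ in $\mathcal K$ lie in the thin set $\bigcup_i\{\zeta_i=H_j=0\}$, so $H_j$ has one sign on the rest of $\mathcal K$. In particular, the $2^k$ planar classes, placed at height one, lie in different components. It remains to show that $\mathcal K$ contains one of them.

Choose $P\in\mathcal K$ with nonzero heights, as few as possible being negative. Suppose that $\zeta_i<0$. By Theorem 4.4 and Lemma 4.5, we can move $p$ inside its class, keeping the heights, until some affine function $\ell$ is negative at $p_i$ and positive at all the other agents. The linear function $\zeta(x,1)\mapsto\zeta\,\ell(x)$ is then positive at $P_i$ and has the sign of $\zeta_j$ at every other $P_j$. A rotation of the formation turns this function into a positive multiple of the height. Rotations preserve $\mathcal K$, so this contradicts the choice of $P$.

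Hence all the heights are positive, and they can be moved to one inside $\mathcal K$. ∎

For a formation with a hub, we call these $k$ signs its signature.

### E. Stability of the morphs

**Theorem 4.7.** *Consider a rigid graph in the plane, or a graph $\mathbb G^+$ in 3D as in Theorem 4.6. Let $p^0$ and $p^1$ be infinitesimally rigid configurations without coincident agents. A stable morph from $p^0$ to $p^1$ exists if and only if their signatures agree.*

*Proof.* The first term of (2) is $-c\nabla V$, where $V=\frac12\sum_{\mathcal E}(\|z_{ij}\|-d_{ij}(s))^2$. At a copy of $\gamma(s)$, the Hessian of $V$ is $\hat R^T\hat R$, where $\hat R$ is the rigidity matrix built from the unit vectors $\hat z_{ij}$.

Suppose that a morph is stable, and take a constant schedule $s$. If $\gamma(s)$ were singular, $\ker\hat R$ would contain a unit vector $x$ orthogonal to the rotations and translations. The linearized flow fixes $x$. So for each fixed $t$, the solution starting at $\gamma(s)+\epsilon x$ would satisfy $\delta(t)/\delta(0)\to1$ as $\epsilon\to0$. This contradicts Definition 3.1 for large $t$. Thus $\gamma$ is nonsingular throughout, and the signatures agree.

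Conversely, suppose that the signatures agree. By Theorem 4.4 or 4.6, $p^0$ and $p^1$ lie in the same component. Collisions form a thin set, so they are joined by a smooth, nonsingular, collision-free path $\gamma$. The bearings of each agent span $\mathbb R^m$, since otherwise moving that agent alone would give a nontrivial flex. Hence (1) has a smooth minimum-norm solution $\mu$.

By compactness and constancy of the rank, the nonzero eigenvalues of $\hat R^T\hat R$ along $\gamma$ are at least some $\lambda_{\min}>0$. At time $t$, let $r$ be a copy of $\gamma(s(t))$ nearest to $p$. Then $p-r$ is orthogonal to $\ker\hat R(r)$. By Taylor's theorem, there are $\rho,\Lambda>0$, depending only on the morph, such that for $\delta\le\rho$:

- no two agents coincide;
- $(p-r)^T\nabla V(p)\ge\frac12\lambda_{\min}\delta^2$;
- the values of the second term of (2) at $p$ and at $r$ differ by at most $\nu\Lambda\delta$.

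The solution of (2) through $r$ remains a copy of $\gamma(s(t))$. Comparing $p$ with it, the upper right derivative satisfies
$$D^+\tfrac12\delta^2\le-\big(\tfrac12c\lambda_{\min}-\nu\Lambda\big)\delta^2 .$$
Thus any $c>2\nu\Lambda/\lambda_{\min}$ meets Definition 3.1, with $K=1$. ∎

**Corollary 4.8.** *Let $\mathbb G$ be rigid in the plane, and consider its collision-free, infinitesimally rigid shapes.*

a) *Every such shape can be stably morphed into every other if and only if $\mathbb G$ is M-connected. In that case the straight segment serves as $\gamma$ for almost all pairs.*

b) *For $n\ge4$, the least number of edges for which a) holds is $2n-2$.*

c) *A shape can be stably morphed into its mirror image if and only if all the $g_j$ are even.*

*Proof.* We have $k=0$ exactly when there is one M-component. The pairs whose segment meets a given thin set have measure zero, which completes a). An M-connected graph on $n\geq4$ agents is rigid and contains a circuit, so it has at least $2n-2$ edges, and the wheel attains this number. For c), complex conjugation has determinant $(-1)^g$ on $\mathbb R^{2g}$, so $h_j(\bar p)=(-1)^{g_j}h_j(p)$. ∎

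**Remark 4.9.** The stability in Theorem 4.7 is local, and its necessity part uses the possibility of pausing. It does not forbid a quick passage through a singular shape. Nor does it apply to controllers with additional states or communication, such as [10]. Theorems 4.4 and 4.6, on the other hand, constrain any controller that maintains infinitesimal rigidity on a fixed graph.

## V. EXAMPLES

*The square with a diagonal.* The graph simulated in [1] has two merges, whose determinants are proportional to the signed areas of its two triangles. Of its four classes, only one can be reached from the square. By Corollary 4.8, every minimally rigid planar formation has such a restriction. Adding the second diagonal removes it.

*The triangular prism.* Take the triangles $123$ and $456$ and the edges $14,25,36$. The merges have $g=1,1,2$, so there are eight classes. Writing $[\cdot,\cdot]$ for the $2\times2$ determinant, (6) gives
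$$\pm h_3=[z_{21},z_{52}]\,[z_{14},z_{63}]-[z_{31},z_{63}]\,[z_{14},z_{52}].$$
For the positions $(0,0),(1,0),(0,1),(-1,-1),(3,-1),(\xi,3)$, this equals $-2(1+\xi)$. Every triple of agents has the same orientation for $\xi=-1/2$ as for $\xi=-3/2$. Nevertheless, no stable morph joins these two shapes.

*The graph $K_{3,3}$.* Its only proper rigid subgraphs are single edges, so there is one merge, with $g=4$. There are two classes, and every collision-free nonsingular shape can be morphed into its mirror image within the plane. The prescribed distances then return to their initial values while the formation ends up reflected, although it was exponentially stable throughout.

*Redundant graphs.* Generically globally rigid graphs in the plane on at least four agents are M-connected [13], so they admit all changes of shape. Rigidity after the loss of any one edge is not enough. Three copies of $K_4$, joined pairwise at three distinct agents, have this property and yet have $k=1$.

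## VI. CONCLUSIONS

We have classified the infinitesimally rigid configurations of every rigid graph in the plane, and of every rigid graph with a hub in 3D, up to deformations that preserve infinitesimal rigidity. A list of signs computable in polynomial time decides whether the motion-parameter controller can carry one shape stably into another. In the plane, a suitable graph with one edge more than a minimally rigid one allows every such change.

General 3D formations remain open, and M-connectivity is not the right criterion for them. The graph $K_{4,7}$ is a rigid circuit in 3D, yet it is singular whenever its four-agent side is coplanar [20], so its nonsingular configurations are disconnected.

## REFERENCES

[1] H. Garcia de Marina, B. Jayawardhana, and M. Cao, "Distributed scaling control of rigid formations," arXiv:1609.07437, 2016.

[2] H. Garcia de Marina, B. Jayawardhana, and M. Cao, "Distributed rotational and translational maneuvering of rigid formations and their applications," *IEEE Trans. Robotics*, vol. 32, 2016.

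[3] L. Krick, M. E. Broucke, and B. A. Francis, "Stabilization of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, vol. 82, 2009.

[4] D. Zelazo, A. Franchi, H. H. Bülthoff, and P. Robuffo Giordano, "Decentralized rigidity maintenance control with range measurements for multi-robot systems," *Int. J. Robotics Research*, vol. 34, 2015.

[5] N. White and W. Whiteley, "The algebraic geometry of stresses in frameworks," *SIAM J. Algebraic Discrete Methods*, vol. 4, 1983.

[6] "Flexibility of bar-and-joint frameworks via slope varieties," arXiv:2612.29105, 2026.

[7] B. D. O. Anderson, Z. Sun, T. Sugie, S. Azuma, and K. Sakurama, "Formation shape control with distance and area constraints," *IFAC J. Systems and Control*, vol. 1, 2017.

[8] M. Husty, "Non-singular assembly mode change in 3-RPR-parallel manipulators," in *Computational Kinematics*, Springer, 2009.

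[9] M. Coste, "A simple proof that generic 3-RPR manipulators have two aspects," *J. Mechanisms and Robotics*, vol. 4, 2012.

[10] J. Zhao, Y. Wu, and H. Garcia de Marina, "Almost-global planar formation control on any connected graph without a common orientation," arXiv:2611.27595, 2026.

[11] G. Laman, "On graphs and rigidity of plane skeletal structures," *J. Engineering Mathematics*, vol. 4, 1970.

[12] A. R. Berg and T. Jordán, "A proof of Connelly's conjecture on 3-connected circuits of the rigidity matroid," *J. Combin. Theory Ser. B*, vol. 88, 2003.

[13] B. Jackson and T. Jordán, "Connected rigidity matroids and unique realizations of graphs," *J. Combin. Theory Ser. B*, vol. 94, 2005.

[14] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.

[15] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*, Academic Press, 1977.

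[16] J. Draisma, S. Eggleston, R. Pendavingh, J. Rau, and C. H. Yuen, "The amoeba dimension of a linear space," arXiv:2303.13143, 2023.

[17] A. R. Berg and T. Jordán, "Algorithms for graph rigidity and scene analysis," in *Proc. European Symposium on Algorithms*, 2003.

[18] M. Nisse and M. Passare, "Amoebas and coamoebas of linear spaces," arXiv:1205.2808, 2012.

[19] W. Whiteley, "Cones, infinity and 1-story buildings," *Structural Topology*, no. 8, 1983.

[20] E. D. Bolker and B. Roth, "When is a bipartite graph a rigid framework?" *Pacific J. Math.*, vol. 90, 1980.
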